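\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,times,geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Convergence of the Hard-label Black-box Attack:\\ A Short Proof without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence guarantee for the hard-label black-box attack of Cheng et al., which runs the Randomized Gradient-Free method on inexact function values. The guarantee says that $O(d/\delta^2)$ iterations bring the mean squared gradient norm below $\delta^2$. The existing proofs that we know pass through a Gaussian smoothing of the objective and need separate estimates for the bias and the second moment of the gradient estimator. We give a half-page proof that uses none of these. It applies Taylor's inequality twice and then one elementary Gaussian identity. The algorithm, the step size and the order of the finite-difference radius $\beta$ are unchanged, the constants are explicit, and the permitted evaluation error grows from $O(\beta\delta^2)$ to $O(\beta\delta)$.
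\end{abstract}

\section{Introduction}

A classifier can be attacked even when it reveals nothing but its predicted label. Cheng, Le, Chen, Yi, Zhang and Hsieh~\cite{cheng} do this by minimizing $g(\theta)$, the distance from a given input to the decision boundary in the direction $\theta\in\R^d$. Binary search yields $g(\theta)$ up to an error $\epsilon$, and these values are passed to the Randomized Gradient-Free (RGF) method of Nesterov and Spokoiny~\cite{ns}. The main theorem of~\cite{cheng} says that small errors do not harm the $O(d/\delta^2)$ iteration bound known for exact values.

The proof in~\cite{cheng} follows the progress of a smoothed function $g_\beta$. Estimates must therefore be moved from $g$ to $g_\beta$ and back, with the evaluation error carried along. Direct arguments are known for related methods whose directions have a fixed length or whose step size is normalized~\cite{kozak,ye}. As stated, they cover neither the constant-step Gaussian method nor arbitrary evaluation errors.

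In this paper, we show that one observation closes both gaps. Before any expectation is taken, the squared difference quotient can be bounded by a sum of three nonnegative homogeneous polynomials in the Gaussian direction $u$, each of degree at most four. Against such a sum, the random factor $\|u\|^2$ can be replaced in expectation by the constant $d+4$. The descent term, the finite-difference error and the evaluation error are then handled together, and the mean of the gradient estimator is never computed. The complete proof is in Section~\ref{sec:proof} and relies on no cited result.

\section{Background and Related work}

We first fix the assumptions, and then describe what the earlier analyses need.

\subsection{Problem Setting}

Let $g:\R^d\to\R$ have an $L$-Lipschitz gradient and satisfy $g\ge g^*$. The lower bound is also assumed in the proof in~\cite{cheng}, and a distance satisfies it with $g^*=0$. Integrating $\nabla g$ along a segment gives Taylor's inequality
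\begin{equation}\label{eq:taylor}
|g(\theta+h)-g(\theta)-\langle\nabla g(\theta),h\rangle|\le \tfrac L2\|h\|^2 .
\end{equation}
An evaluation at $\theta$ returns a number $\tilde g(\theta)$ with $|\tilde g(\theta)-g(\theta)|\le\epsilon$. The error may depend in any measurable way on the past and on the current direction. In particular, it need not be centered.

\subsection{Analyses by Gaussian smoothing}

For exact values, the RGF estimator is unbiased for the gradient of $g_\beta(\theta)=\E\, g(\theta+\beta u)$, where $u\sim N(0,I_d)$~\cite{ns}. Building on this, the proof in~\cite{cheng} uses the smoothness of $g_\beta$, bounds on Gaussian moments, a second-moment bound for the estimator, a bound on the bias caused by $\epsilon$, and, twice, a comparison of $\nabla g$ with $\nabla g_\beta$. It ends with a term linear in $\|\nabla g_\beta\|$, for which the required bound is asserted without argument.

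Shibaev, Dvurechensky and Gasnikov~\cite{sdg} give a smoothing analysis with bounded errors that also covers H\"older gradients. Their bound on $\nabla g$ rests on five lemmas. For Lipschitz gradients they obtain $O(d/\delta^2)$ iterations with a stated error level of $O(\delta^2/d^{5/2})$.

\subsection{Previous work on direct analyses}

Tracking $g$ itself is not a new idea. Ajalloeian and Stich~\cite{as} treat RGF with exact values as biased stochastic gradient descent. They import the bias and second-moment bounds of~\cite{ns}, which leads to the stricter condition $\beta=O(\delta/(d^{3/2}L))$. Berahas et al.~\cite{bccs} bound the bias under inexact values by $\sqrt d\,(L\beta+\epsilon/\beta)$. Using that bound costs a factor $\sqrt d$ in the condition on $\epsilon$, and a second-moment bound is still required. Yue et al.~\cite{yue} compare the estimator with the exact directional derivative and allow adversarial errors. Their analysis of RGF is for convex quadratics.

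The closest arguments are those of Kozak et al.~\cite[Proposition~4.3]{kozak} and Ye~\cite[Lemma~1]{ye}. Both view the difference quotient as a perturbed directional derivative and derive a descent inequality that holds for each realized direction. Our inequality~\eqref{eq:path} is a version of theirs, and we claim no novelty for this step.

\subsection{Difficulty of Gaussian directions with a constant step}

The quadratic term in such a descent inequality carries the factor $\|u\|^2$. In~\cite{kozak} this factor is constant, and in~\cite{ye} it is cancelled by a step size proportional to $1/\|u\|^2$. In our setting it is unbounded, and it is correlated with the difference quotient and with the evaluation errors. We handle it by combining a polynomial upper bound with the classical identity~\eqref{eq:gauss}. This combination, and the short proof it gives, is our contribution.

\section{Algorithms}

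We now recall the method and state its guarantee.

\subsection{Zeroth Order Optimization}

Algorithm~\ref{alg:rgf} is the iteration of~\cite[Algorithm~2]{cheng} with a constant step size, as analyzed there. The starting point $\theta_0$ is fixed.

\begin{algorithm}[h]
\caption{RGF with inexact function values}\label{alg:rgf}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point $\theta_0$, radius $\beta>0$, step size $\eta>0$
\For{$k=0,1,\dots,N$}
\State Draw $u_k\sim N(0,I_d)$ independently of the past
\State $D_k\leftarrow \big(\tilde g(\theta_k+\beta u_k)-\tilde g(\theta_k)\big)/\beta$
\State $\theta_{k+1}\leftarrow\theta_k-\eta D_ku_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

Theorem~1 of~\cite{cheng} assumes $\epsilon=O(\beta\delta^2)$ and $\beta=O(\delta/(dL))$. It concludes that the average of $\E\|\nabla g(\theta_k)\|^2$ is at most $\delta^2$ after $O(d/\delta^2)$ iterations. We prove the following explicit form, with the same step size.

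\begin{theorem}\label{thm:main}
Suppose $g\ge g^*$ has an $L$-Lipschitz gradient and every evaluation has error at most $\epsilon$. Put $\Delta=g(\theta_0)-g^*$ and run Algorithm~\ref{alg:rgf} with $\eta=\frac1{4(d+4)L}$. Then, for every $N\ge0$,
\begin{equation}\label{eq:main}
\frac1{N+1}\sum_{k=0}^N\E\|\nabla g(\theta_k)\|^2
\le\frac{16(d+4)L\Delta}{N+1}+\frac32L^2\beta^2d(d+2)+\frac{24\epsilon^2}{\beta^2}.
\end{equation}
In particular, for any $\delta>0$, the left side is at most $\delta^2$ whenever
\begin{equation}\label{eq:param}
\beta\le\frac{\delta}{5dL},\qquad \epsilon\le\frac{\beta\delta}{10},\qquad N+1\ge\frac{32(d+4)L\Delta}{\delta^2}.
\end{equation}
\end{theorem}

The proof is in the appendix. Theorem~\ref{thm:main} contains the original statement: the condition $\epsilon\le\beta\delta^2/10$ implies ours for all $\delta\le1$, and $\epsilon\le C\beta\delta^2$ with any constant $C$ implies ours for all $\delta\le1/(10C)$. Section~\ref{sec:examples} shows that the original statement does need $\delta$ to be bounded and the constant in $\beta=O(\delta/(dL))$ to be small enough.

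The implementation in~\cite{cheng} averages $q$ estimators with independent directions. Theorem~\ref{thm:main} holds for that variant too. Indeed, the upper bound $\langle\nabla g(\theta),h\rangle+\frac L2\|h\|^2$ is convex in the step $h$, so the change in $g$ is at most the average of $q$ copies of the right side of~\eqref{eq:path}, all with the same expectation.

The short proof also resolves a small mismatch between the theorem and its application. The boundary distance satisfies $g(t\theta)=g(\theta)$ for $t>0$, so $\nabla g(t\theta)=\nabla g(\theta)/t$. Its gradient therefore cannot be Lipschitz near the origin unless it vanishes. Our proof uses~\eqref{eq:taylor} only at the iterates, so smoothness away from the origin is enough once the iterates are normalized.

\begin{corollary}\label{cor:sphere}
Let $d\ge2$. Let $g$ be differentiable on $\R^d\setminus\{0\}$, with $g(t\theta)=g(\theta)$ for $t>0$, and let $\nabla g$ be $L_0$-Lipschitz on $\{\|\theta\|\ge1/2\}$. Start Algorithm~\ref{alg:rgf} at a unit vector and rescale each new iterate to unit length. Then the conclusions of Theorem~\ref{thm:main} hold with $L=15L_0$ and $g^*=\min g$.
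\end{corollary}

Here, by convention, $g(0)=g(\theta_0)$ and the zero vector is rescaled to $\theta_0$.

\section{Examples}\label{sec:examples}

Two examples show that the last two terms of~\eqref{eq:main} are sharp up to absolute constants for this algorithm and step size. They play no part in the proof. In both, $g(\theta)=\frac L2\|\theta\|^2$, so the exact difference quotient is $L\langle\theta,u\rangle+\frac12L\beta\|u\|^2$.

\subsection{Evaluation error}

Let the value at $\theta_k$ be exact, and let the value at $\theta_k+\beta u_k$ have error $\epsilon\,\mathrm{sign}\langle e_1,u_k\rangle$, where $e_1$ is the first coordinate vector. Then
\[
\E\theta_{k+1}=(1-\eta L)\,\E\theta_k-\eta\sqrt{2/\pi}\,\frac\epsilon\beta\, e_1 .
\]
If $\theta_0=-\sqrt{2/\pi}\,\frac{\epsilon}{\beta L}e_1$, then $\E\theta_k=\theta_0$ for all $k$. Jensen's inequality gives $\E\|\nabla g(\theta_k)\|^2\ge 2\epsilon^2/(\pi\beta^2)$ for all $k$. Hence $\epsilon=O(\beta\delta)$ is necessary.

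\subsection{Finite-difference radius}

Let all values be exact. Then $\theta_{k+1}$ is the sum of $\theta_k-\eta L\langle\theta_k,u_k\rangle u_k$, which is even in $u_k$, and $-\frac12\eta L\beta\|u_k\|^2u_k$, which is odd. The cross term has mean zero, and $\E\|u_k\|^6=d(d+2)(d+4)$ by~\eqref{eq:gauss}. Thus
\[
\E\|\theta_{k+1}\|^2\ge(1-2\eta L)\,\E\|\theta_k\|^2+2\eta L\cdot\frac{\beta^2d(d+2)}{32}.
\]
If $\|\theta_0\|^2\ge\beta^2d(d+2)/32$, induction gives $\E\|\nabla g(\theta_k)\|^2\ge L^2\beta^2d(d+2)/32$ for all $k$. Hence $\beta=O(\delta/(dL))$ is necessary at this step size.

\section{Conclusion}

We proved the convergence theorem of~\cite{cheng} from Taylor's inequality and one Gaussian identity, with no smoothed objective and no bias estimate. The proof keeps the original algorithm and step size. It tolerates evaluation errors of order $\beta\delta$, which is the largest order possible for this method under arbitrary bounded errors.

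\newpage
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

If $u\sim N(0,I_d)$ and $p$ is a homogeneous polynomial of degree $m$, then
\begin{equation}\label{eq:gauss}
\E\big[\|u\|^2p(u)\big]=(d+m)\,\E\, p(u).
\end{equation}
Indeed, a standard normal $z$ satisfies $\E z^{j+2}=(j+1)\E z^j$. So multiplying a monomial with exponents $j_1,\dots,j_d$ by the square of the $i$th coordinate multiplies its mean by $j_i+1$, and these factors sum to $d+m$.

Fix $k$ and let $\E_k$ denote expectation given the history before $u_k$ is drawn. Write $u=u_k$, $D=D_k$ and $s=\langle\nabla g(\theta_k),u\rangle$. Taking $h=\beta u$ in~\eqref{eq:taylor} gives $|D-s|\le\frac12L\beta\|u\|^2+2\epsilon/\beta$, so
\[
(D-s)^2\le R:=\tfrac12L^2\beta^2\|u\|^4+8\epsilon^2/\beta^2 .
\]
Hence $2sD\ge s^2-R$ and $D^2\le2(s^2+R)$. Taking $h=-\eta Du$ in~\eqref{eq:taylor} now gives
\begin{equation}\label{eq:path}
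g(\theta_{k+1})-g(\theta_k)\le-\eta sD+\tfrac12L\eta^2\|u\|^2D^2
\le-\tfrac\eta2(s^2-R)+L\eta^2\|u\|^2(s^2+R).
\end{equation}
As a function of $u$, the quantity $s^2+R$ is a sum of nonnegative homogeneous polynomials of degrees $2$, $4$ and $0$. By~\eqref{eq:gauss}, $\E_k[\|u\|^2(s^2+R)]\le(d+4)\,\E_k[s^2+R]$. Since $L\eta(d+4)=\frac14$ and $\E_ks^2=\|\nabla g(\theta_k)\|^2$, we obtain
\begin{equation}\label{eq:step}
\E_k\,g(\theta_{k+1})-g(\theta_k)\le-\tfrac\eta2\E_k[s^2-R]+\tfrac\eta4\E_k[s^2+R]
=-\tfrac\eta4\|\nabla g(\theta_k)\|^2+\tfrac{3\eta}4\E R .
\end{equation}
Here $\E R=\frac12L^2\beta^2d(d+2)+8\epsilon^2/\beta^2$, again by~\eqref{eq:gauss}. Take full expectations, which are finite by induction from~\eqref{eq:step} and $g\ge g^*$, and sum over $k=0,\dots,N$:
\[
\frac1{N+1}\sum_{k=0}^N\E\|\nabla g(\theta_k)\|^2\le\frac{4\Delta}{\eta(N+1)}+3\,\E R .
\]
This is~\eqref{eq:main}. Under~\eqref{eq:param}, using $d(d+2)\le3d^2$, the three terms on the right of~\eqref{eq:main} are at most $0.5\,\delta^2$, $0.18\,\delta^2$ and $0.24\,\delta^2$. Their sum is less than $\delta^2$. \hfill$\square$

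\subsection{Proof of Corollary~\ref{cor:sphere}}

Rescaling does not change the value of $g$, and the proof above uses~\eqref{eq:taylor} only with $\theta=\theta_k$. It therefore suffices to check~\eqref{eq:taylor} with $L=15L_0$ for unit vectors $\theta$ and all $h$.

If $\|h\|\le1/2$, the segment from $\theta$ to $\theta+h$ lies where $\nabla g$ is $L_0$-Lipschitz, so~\eqref{eq:taylor} holds. For larger $h$, note that every unit vector $\theta$ satisfies
\[
\|\nabla g(\theta)\|=\|\nabla g(\theta/2)-\nabla g(\theta)\|\le L_0/2 .
\]
Any two unit vectors are joined by an arc of the sphere of length at most $\pi$, so any two values of $g$ differ by at most $\pi L_0/2$. For $\|h\|>1/2$, the left side of~\eqref{eq:taylor} is therefore at most
\[
\tfrac12\pi L_0+\tfrac12L_0\|h\|\le(2\pi+1)L_0\|h\|^2\le\tfrac{15}2L_0\|h\|^2 ,
\]
as required. \hfill$\square$

\end{document}
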